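\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\symm}{\mathbf{S}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.}}{~~\rule[-1pt]{6pt}{6pt}\bigskip}

\title{Tuning $l_1$ Sparse PCA to a Prescribed Sparsity:\\ The Role of the Parity of the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $l_1$-constrained and $l_1$-penalized models of sparse PCA are used with the expectation that some value of their parameter produces the desired number of nonzero loadings. For the standard models on the unit ball, we show that the validity of this expectation depends on the parity of the rank $m$ of the $n\times n$ covariance matrix. If $m$ is odd, then for almost all data every sparsity level is attained by a stationary point. If $m$ is even, there is an open set of data on which no parameter value gives a stationary point of positive variance with between $m+C$ and $n-Cm$ nonzeros, where $C$ is an absolute constant. Only $O(m)$ levels then remain, and this order is optimal for open sets. For targets in the missing range, the self-tuning EM iteration fails to converge from every start of positive variance. We also construct an open set of positive definite matrices on which every local maximizer, for every parameter value, has at most $10$ or at least $n-10$ nonzeros. The obstruction in even rank extends, with other constants, to continuous thresholding rules such as SCAD and MCP.
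\end{abstract}

\section{Introduction}
Given a positive semidefinite $n\times n$ matrix $A$ and a sparsity level $k$, the $l_0$-constrained Principal Component Analysis (PCA) problem is
\begin{equation}\label{eq:l0}
\OPT_k(A)=\max\{x^TAx:\|x\|_2=1,\ \|x\|_0\le k\}.
\end{equation}
It is often replaced by one of three models, each with a parameter $t>0$ or $s\ge0$:
\begin{align}
&\max\{x^TAx:\|x\|_2\le1,\ \|x\|_1\le t\},\label{eq:con}\\
&\max\{x^TAx-s\|x\|_1:\|x\|_2\le1\},\label{eq:pen}\\
&\max\{\sqrt{x^TAx}-s\|x\|_1:\|x\|_2\le1\}.\label{eq:root}
\end{align}
Luss and Teboulle \cite{LT} showed that cheap algorithms for all four problems are instances of the conditional gradient method with unit step size, called ConGradU. For (\ref{eq:con})--(\ref{eq:root}) these algorithms have the form
\begin{equation}\label{eq:iter}
x^{j+1}=\frac{S_{\lambda^j}(Ax^j)}{\|S_{\lambda^j}(Ax^j)\|_2},\qquad j=0,1,\ldots,
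\end{equation}
where $S_\lambda$ is soft thresholding. They differ only in the choice of $\lambda^j$.

A main argument in \cite{LT} for treating (\ref{eq:l0}) directly is that this avoids a search for the parameter. A footnote in \cite[\S1.2]{LT} adds that the other algorithms also reach a desired sparsity once they are tuned. We ask whether a suitable parameter exists at all, even if the search is free and every stationary point is accepted. Write $A=B^TB$, where $B\in\reals^{m\times n}$ has rank $m$, and count only stationary points with $x^TAx>0$. There are three main results.
\begin{itemize}
\item For almost every $B$, each level $k\le m$ is attained by a stationary point. If $m$ is \emph{odd}, so is each level $k\le n$ (Theorem~\ref{thm:odd}).
\item If $m$ is \emph{even}, an open set of matrices $B$ misses all levels $m+C\le k\le n-Cm$ at once, where $C$ is an absolute constant (Theorem~\ref{thm:even}). By the first result, the lower end of this range is optimal up to $C$, and the number of remaining levels is optimal up to a constant factor.
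\item For local maximizers, odd rank and full rank do not help. If $n\ge22$, all positive semidefinite matrices near a certain rank-two matrix have no local maximizer with $10<k<n-10$ nonzeros. For such $k$, every stationary point with at most $k$ nonzeros explains at most a fraction $33/k$ of $\OPT_k(A)$, which is the worst possible order (Theorem~\ref{thm:all}).
\end{itemize}
These are statements about the models, so they hold whatever initialization or search strategy is used. They are also worst-case statements. Our examples contain a large group of nearly identical variables. Being open sets, they have positive probability under Gaussian data, but we do not claim that this probability is appreciable.

\subsection{Literature}
The $l_1$-constrained model goes back to \cite{JTU}. Iteration (\ref{eq:iter}) was derived for (\ref{eq:con}) in \cite{WTH}, for (\ref{eq:root}) in \cite{JNRS} (see also \cite{SH}), and for (\ref{eq:pen}) in \cite{LT}. The Expectation-Maximization (EM) scheme of Sigg and Buhmann \cite{SB} tunes itself: in the form given in \cite[\S5.2]{LT}, it takes $\lambda^j$ to be the $(k+1)$-th largest entry of $|Ax^j|$. It is noted there that no convergence result is available for this scheme. Theorem~\ref{thm:even} shows that it need not even have a fixed point.

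The practical difficulty of tuning is well known. Journ\'ee et al.\ \cite{JNRS} remark that the cardinality cannot be predicted exactly from the penalty, and a recent software comparison \cite{CP} reports trouble in calibrating to an exact target. Known negative results concern other questions, such as the NP-hardness of (\ref{eq:con}) for symmetric matrices \cite{LX} and the quality of restarted truncated power iterations \cite{IP}. We know of no earlier existence theorem for stationary points of every prescribed cardinality, and of no counterexample that survives perturbation of the data.

Stability under perturbation is the essential point. Identical variables enter a solution together, as in the grouping effect of the elastic net \cite{ZH}. In the LASSO, however, a generic perturbation makes variables enter and leave one at a time along a continuous path \cite{EHJT}, so no cardinality is jumped over. In a nonconvex model one expects the global solution to jump, but might hope that other stationary points fill the gap. We show that they do in odd rank and need not in even rank.

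The existence proofs use known topological tools. One is the hairy ball theorem \cite{Mil}. The other is a partition of a simplicial complex into intervals by means of optimality conditions, which we adapt from Bauer and Edelsbrunner \cite{BE}. Applying it on projective space is in the spirit of Kuiper's theorem on double normals \cite{Kui}.

\subsection{Outline}
Section~\ref{s:form} reduces stationarity in all three models to a question about a vector field on the unit sphere of $\reals^m$. Section~\ref{s:exist} proves existence. Section~\ref{s:tools} collects the tools for the counterexamples, starting with a small integer matrix that can be checked by hand. Section~\ref{s:miss} derives the negative results, and Section~\ref{s:concl} discusses their scope.

\subsection{Notation}
Let $[n]=\{1,\ldots,n\}$, let $\symm^n_+$ be the positive semidefinite cone, and let $\|x\|_0$ be the number of nonzero entries of $x$. The vector of ones is $e$, the coordinate vectors are $e_i$, and $\|D\|$ is the spectral norm of a matrix. Soft thresholding $S_\lambda(a)=\sgn(a)(|a|-\lambda)_+$ acts entrywise. The line spanned by $z$ is $\reals z$, and $w^\perp=(-w_2,w_1)$ for $w\in\reals^2$. For a matrix $B$ with columns $b_1,\ldots,b_n$, we write
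\[
f^B_1(z)\ge\cdots\ge f^B_n(z)
\]
for the numbers $|\ip{b_i}{z}|$ in decreasing order, and set $f^B_{n+1}=0$. These functions are continuous in $(B,z)$. The superscript is dropped when the matrix is clear.

\section{Problem Formulations}\label{s:form}
\subsection{Stationary Points of the $l_1$ Models}
As their parameters vary, the three models have the same first-order conditions.

\begin{definition}
A unit vector $x$ is \emph{$l_1$-stationary} for $A\in\symm^n_+$ if $Ax\ne0$ and
\begin{equation}\label{eq:kkt}
Ax=\mu x+\lambda g\qquad\mbox{for some }\mu\ge0,\ \lambda\ge0,\ g\in\partial\|x\|_1 .
\end{equation}
It is \emph{regular} if one can take $\mu,\lambda>0$.
\end{definition}

If $y$ satisfies the Karush--Kuhn--Tucker (KKT) conditions of (\ref{eq:con}), (\ref{eq:pen}) or (\ref{eq:root}) for some parameter and $Ay\neq0$, then $y/\|y\|_2$ is $l_1$-stationary. This includes every local maximizer with $Ay\ne0$, since the constraints are convex and satisfy Slater's condition.

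Reading (\ref{eq:kkt}) entrywise gives
\begin{equation}\label{eq:fix}
S_\lambda(Ax)=\mu x,\qquad |(Ax)_i|\ge\lambda\ \mbox{ if }x_i\ne0,\qquad |(Ax)_i|\le\lambda\ \mbox{ if }x_i=0 .
\end{equation}
For $\mu>0$, the first equation in (\ref{eq:fix}) is equivalent to (\ref{eq:kkt}). Thus every fixed point of (\ref{eq:iter}) is $l_1$-stationary, however the threshold is chosen. Conversely, a regular point is a fixed point of (\ref{eq:iter}) and a KKT point of each of (\ref{eq:con}), (\ref{eq:pen}) and (\ref{eq:root}), with $t=\|x\|_1$, $s=2\lambda$ and $s=\lambda/\sqrt{x^TAx}$, respectively. As prescribed in \cite{LT} for positive semidefinite input, we do not add a multiple of the identity to $A$.

\subsection{Thresholding Rules and Skipped Levels}
Several arguments use only a few properties of $S_\lambda$. A \emph{continuous rule} is a continuous, positively homogeneous function $\eta:\reals\times[0,\infty)\to\reals$, odd in its first argument, such that
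\[
\eta(a,\lambda)=0\ \mbox{ for }|a|\le\lambda,\qquad 0<\eta(a,\lambda)\le a\ \mbox{ for }a>\lambda .
\]
Examples are soft thresholding, the nonnegative garrote, and the SCAD and MCP rules with fixed shape parameter (greater than $2$ and $1$, respectively). All of these are semialgebraic. SCAD was used for sparse PCA in \cite{SH}.

We apply $\eta$ entrywise. An \emph{$\eta$-fixed point} is a unit vector $x$ with $\eta(Ax,\lambda)=\mu x$ for some $\lambda\ge0$ and $\mu>0$. For $B\in\reals^{m\times n}$ and $z\in\reals^m$, define
\[
\Phi_B(z,\lambda)=B\,\eta(B^Tz,\lambda)=\sum_{i=1}^n\eta(\ip{b_i}{z},\lambda)\,b_i .
\]

\begin{definition}
The matrix $B$ \emph{skips} the level $k$ for the rule $\eta$ if $\Phi_B(z,\lambda)\notin\reals z$ whenever $z\ne0$ and $f_{k+1}(z)\le\lambda\le f_k(z)$.
\end{definition}

\begin{lemma}\label{lem:skip}
The matrices $B\in\reals^{m\times n}$ that skip $k$ have rank $m$ and form an open set. For such a matrix, $A=B^TB$ has no $\eta$-fixed point with $k$ nonzeros. If $\eta$ is soft thresholding, $A$ has no $l_1$-stationary point with $k$ nonzeros.
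\end{lemma}
\begin{proof}
If $B^Tz=0$ then $\Phi_B(z,0)=0\in\reals z$, which proves the claim on the rank. Write $\lambda=\alpha f_k(z)+(1-\alpha)f_{k+1}(z)$. The distance from $\Phi_B(z,\lambda)$ to $\reals z$ is continuous in $(B,z,\alpha)$. Skipping means that it is positive on the compact set $\|z\|_2=1$, $0\le\alpha\le1$, which is an open condition on $B$.

A point $x$ of either kind satisfies $\eta(Ax,\lambda)=\mu x$ and the inequalities in (\ref{eq:fix}). If $\|x\|_0=k$, then $z=Bx\ne0$ has $f_{k+1}(z)\le\lambda\le f_k(z)$ and $\Phi_B(z,\lambda)=\mu z$, so $B$ does not skip $k$.
\end{proof}

\section{Sparsity Levels That Can Be Reached}\label{s:exist}
Let $m\le n$. We say that $B$ is in \emph{general position} if any $m$ columns are linearly independent and no $m+1$ points $\pm b_i$ with distinct indices lie on an affine hyperplane. This holds for almost every $B$, and it implies that $f_{m+1}(z)<f_1(z)$ for all $z\neq0$.

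We begin with the small levels, for which parity plays no role.

\begin{proposition}\label{prop:small}
If $B$ is in general position and $k\in[m]$, then $A=B^TB$ has a regular $l_1$-stationary point with exactly $k$ nonzeros.
\end{proposition}
\begin{proof}
Let $V=\{\pm b_i:i\in[n]\}$ and $Q=\{w:\ip{v}{w}\le1\ \forall v\in V\}$. For $w$ on the boundary of $Q$, let $H(w)=\{v\in V:\ip{v}{w}=1\}$. By general position, $H(w)$ is linearly independent. These sets are therefore the vertex sets of the proper faces of the simplicial polytope ${\rm conv}\,V$. They form a centrally symmetric triangulation $\Delta$ of the sphere, and identifying each $F\in\Delta$ with $-F$ gives a cell decomposition of the projective space $\reals{\rm P}^{m-1}$.

For $F\in\Delta$, let $w_F$ be the point of least Euclidean norm in $\{w\in Q:\ip{v}{w}=1\ \forall v\in F\}$. By the KKT conditions, $w_F=w$ if and only if
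\[
w=\sum_{v\in H(w)}\alpha_v v\quad\mbox{and}\quad J(w):=\{v:\alpha_v>0\}\subseteq F\subseteq H(w).
\]
The coefficients are unique, and $J(w)$ is nonempty because $\sum_v\alpha_v=\|w\|_2^2$. Hence the fibers of $F\mapsto w_F$ partition $\Delta$ into intervals $\{F:J(w)\subseteq F\subseteq H(w)\}$.

If $F'\subseteq F$, then $\|w_{F'}\|_2\le\|w_F\|_2$, with equality only if $w_{F'}=w_F$. Adding one antipodal pair of intervals at a time, in order of increasing $\|w\|_2$, thus gives a filtration of $\reals{\rm P}^{m-1}$ by subcomplexes. The relative chain complex of one step, with coefficients in $\mathbf{Z}_2$, has the sets $F$ of one interval as a basis. Its boundary map is the sum of the deletions of one element of $F\setminus J(w)$. Up to a shift of degree, this is the augmented chain complex of the simplex on $H(w)\setminus J(w)$. It is acyclic unless $J(w)=H(w)$, and in that case its homology lies in degree $|H(w)|-1$. The homology of $\reals{\rm P}^{m-1}$ over $\mathbf{Z}_2$ is nonzero in degree $k-1$, so some step has $J(w)=H(w)$ with $|H(w)|=k$.

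Changing the sign of a column only changes the sign of a coordinate of $x$, so assume $H(w)=\{b_i:i\in T\}$. Then $w=\sum_{i\in T}\alpha_ib_i$ with $\alpha=A_{TT}^{-1}e>0$, and $|\ip{b_i}{w}|<1$ for $i\notin T$. Let $x_T=(A_{TT}-\mu I)^{-1}e$, and let $x$ vanish outside $T$. For small $\mu>0$ we have $x_T>0$ and $|(Ax)_i|<1$ for $i\notin T$. Hence $Ax=\mu x+g$ with $g\in\partial\|x\|_1$, and $x/\|x\|_2$ is the required point.
\end{proof}

For the remaining levels we use the hairy ball theorem \cite{Mil}: if $m$ is odd, every continuous tangent vector field on the unit sphere of $\reals^m$ has a zero.

\begin{proposition}\label{prop:hairy}
Let $m$ be odd and let $\eta$ be a semialgebraic continuous rule. For almost every $B\in\reals^{m\times n}$ and every $k$ with $m\le k\le n$, there is an $\eta$-fixed point with a positive threshold and exactly $k$ nonzeros.
\end{proposition}
\begin{proof}
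Let $B$ be in general position and put $\lambda(z)=(f_k(z)+f_{k+1}(z))/2$. Since $k\ge m$, we have $\lambda(z)<f_1(z)$ for $z\ne0$. The tangential part of $\Phi_B(z,\lambda(z))$ vanishes at some unit vector $z$. With $\lambda=\lambda(z)$, $a=B^Tz$ and $y=\eta(a,\lambda)\ne0$, this says that $By=\mu z$, where $\mu=\ip{a}{y}>0$. Hence $Ay=\mu a$, and homogeneity gives $\eta(Ay,\mu\lambda)=\mu y$. If $f_k(z)>f_{k+1}(z)$, then $\lambda>0$ and $y/\|y\|_2$ is the required point.

Otherwise, two of the $n+1$ numbers $|a_1|,\ldots,|a_n|,0$ equal $\lambda$. Consider the semialgebraic set of all tuples $(z,a,\lambda,B)$ with such a tie and with
\[
\|z\|_2=1,\qquad \eta(a,\lambda)\ne0,\qquad B^Tz=a,\qquad (I-zz^T)B\,\eta(a,\lambda)=0 .
\]
Here $z$ has $m-1$ degrees of freedom and $(a,\lambda)$ has at most $n-1$. Once they are fixed, the last two equations impose $n+(m-1)$ independent affine conditions on $B$. The set thus has dimension at most
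\[
(m-1)+(n-1)+(mn-n-m+1)=mn-1 .
\]
Its projection onto the $B$ coordinate has measure zero.
\end{proof}

Taking $\eta$ to be soft thresholding and combining the two propositions gives the first main result.

\begin{theorem}\label{thm:odd}
Let $m\le n$. For almost every $B\in\reals^{m\times n}$, the matrix $B^TB$ has a regular $l_1$-stationary point with exactly $k$ nonzeros for every $k\in[m]$. If $m$ is odd, this holds for every $k\in[n]$.
\end{theorem}

\section{A Toolbox for Building Counterexamples}\label{s:tools}
To skip a level we need a tangent field without zeros. At a fixed threshold this is impossible, since $\Phi_B(\cdot,\lambda)$ is a gradient. Suppose, however, that most columns of $B$ equal one vector $c$. At all intermediate levels the threshold is then forced to be $|\ip{c}{z}|$, and the copies of $c$ receive weight zero. The remaining columns can be chosen so that the field turns in one direction.

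\begin{proposition}\label{prop:example}
Let $n\ge22$. For soft thresholding, the $2\times n$ matrix
\[
B_0=\left(\begin{array}{rrrrrrrrrr|rcr}
29&10&10&10&10&10&10&10&10&10&10&\cdots&10\\
1&30&-20&-10&-5&-5&-5&-5&-5&-5&0&\cdots&0
\end{array}\right)
\]
skips every level $10<k<n-10$.
\end{proposition}
\begin{proof}
All but ten columns equal $(10,0)$, so $f_k(z)=f_{k+1}(z)=10|z_1|$. It suffices to show that $G(z)=\ip{\Phi_{B_0}(z,10|z_1|)}{z^\perp}$ is positive for $z\ne0$. This function is even and homogeneous, and $G(0,1)=271$.

At $z=(1,u)$, a column $(p,q)$ contributes $S_{10}(p+qu)(q-pu)$. The first column contributes $(19+u)(1-29u)$ if $u\ge-19$, and at least this much if $u<-19$. Adding the other columns gives the following lower bounds.
\begin{center}
\begin{tabular}{|c|c|l|}\hline
Range of $u$&Lower bound on $G(1,u)$&Reason for positivity\\ \hline
$(-\infty,-2/3]$&$271u^2+800u+619$&negative discriminant\\
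$[-2/3,0]$&$571u^2+100u+19$&negative discriminant\\
$[0,1]$&$-329u^2+350u+19$&concave, end values $19$ and $40$\\
$[1,2]$&$-129u^2+550u-381$&concave, end values $40$ and $203$\\
$[2,4]$&$-29u^2+450u-581$&concave, end values $203$ and $755$\\
$[4,\infty)$&$271u^2-600u-1181$&increasing from $755$\\ \hline
\end{tabular}
\end{center}
Thus $G>0$ in every direction.
\end{proof}

In higher even dimensions we place planar configurations in orthogonal planes, at widely different scales. The planes share one threshold, so each must tolerate a small error in it and must cause only a small error in the others. The next definition records what is needed.

\begin{definition}\label{def:block}
Let $\ell\ge1$ and $r\ge3$. A pair $(D,c)\in\reals^{2\times r}\times\reals^2$ is an \emph{$\ell$-block} for $\eta$ if there is $\delta\in(0,1/2]$ such that, for all $w\neq0$:
\begin{itemize}
\item[(i)] $\Phi_D(w,\theta|\ip{c}{w}|)\notin\reals w$ whenever $|\theta-1|\le2\delta$;
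\item[(ii)] $|\ip{c}{w}|\le\frac{\delta}{2\ell}f_1^D(w)$;
\item[(iii)] $f_3^D(w)<f_1^D(w)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:stack}
Let $m=2\ell$, and suppose that the continuous rule $\eta$ has an $\ell$-block with $r$ columns. For every $n\ge\ell r$, some $B\in\reals^{m\times n}$ skips all levels $r+m-2<k<n-\ell r$.
\end{proposition}
\begin{proof}
By (iii) and compactness, there are $\beta\in[1/2,1)$ and $\rho>0$ with $f_3^D(w)\le\beta f_1^D(w)$ and $f_1^D(w)\ge\rho\|w\|_2$ for all $w$. Let $\kappa=\min\{\eta(1,\lambda):0\le\lambda\le\beta\}>0$.

Suppose that $\Phi_D(w,\lambda)=\nu w$ with $w\ne0$, and put $a=D^Tw$. Then $\nu\|w\|_2^2=\sum_ia_i\eta(a_i,\lambda)$, and the $i$-th term lies in $[0,a_i^2]$. If $\lambda\le\beta f_1^D(w)$, one term is at least $\kappa f_1^D(w)^2$. Therefore
\begin{equation}\label{eq:nu}
0\le\nu\le\|D\|^2,\qquad\mbox{and}\qquad \nu<\kappa\rho^2\ \Longrightarrow\ \beta f_1^D(w)<\lambda .
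\end{equation}

Choose $\epsilon\in(0,1)$ with $\epsilon^2\|D\|^2<\kappa\rho^2$. Let $B$ consist of the block diagonal matrix ${\rm diag}(\epsilon D,\ldots,\epsilon^\ell D)$, followed by $n-\ell r$ copies of the column $\hat c=(\epsilon c,\ldots,\epsilon^\ell c)$. Assume that $\Phi_B(z,\lambda)=\mu z$, where $z\ne0$ and $f^B_{k+1}(z)\le\lambda\le f^B_k(z)$ for some $k$ in the stated range.

There are at least $k+1$ copies of $\hat c$. Hence $\lambda\ge|\ip{\hat c}{z}|$, and the copies do not contribute to $\Phi_B$. Split $z$ into planar parts $z^{(i)}$ and put $w^{(i)}=\epsilon^iz^{(i)}$. Then
\[
\Phi_D(w^{(i)},\lambda)=\mu\epsilon^{-2i}w^{(i)}\quad(i\in[\ell]),\qquad \ip{\hat c}{z}=\sum_i\ip{c}{w^{(i)}}.
\]
Let $j$ be the last index with $w^{(j)}\ne0$. By (\ref{eq:nu}), $0\le\mu\epsilon^{-2j}\le\|D\|^2$, so $\mu\epsilon^{-2i}<\kappa\rho^2$ for $i<j$. Using (\ref{eq:nu}) again, together with (ii), we find that every $i\ne j$ with $w^{(i)}\ne0$ satisfies
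\begin{equation}\label{eq:other}
f_3^D(w^{(i)})<\lambda,\qquad |\ip{c}{w^{(i)}}|\le\delta\lambda/\ell .
\end{equation}

If $\lambda=|\ip{\hat c}{z}|$, then (\ref{eq:other}) gives $(1-\delta)\lambda\le|\ip{c}{w^{(j)}}|\le(1+\delta)\lambda$. Thus $\lambda=\theta|\ip{c}{w^{(j)}}|$ for some $\theta$ with $|\theta-1|\le2\delta$, contradicting (i).

If $\lambda>|\ip{\hat c}{z}|$, then $\lambda>0$, and we count the columns $b$ with $|\ip{b}{z}|\ge\lambda$. No copy of $\hat c$ is among them. Block $j$ supplies at most $r$, and by (\ref{eq:other}) each other block supplies at most two. The total is at most $r+m-2<k$, contradicting $f^B_k(z)\ge\lambda$.
\end{proof}

To obtain the optimal order in $m$, the number of columns of a block must not grow with $\ell$. We achieve this by making $DD^T$ nearly a multiple of the identity, so that a very small threshold suffices to turn the field.

\begin{proposition}\label{prop:softblock}
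There is an absolute constant $C$ such that, for every $\ell$, soft thresholding has an $\ell$-block with $C$ columns.
\end{proposition}
\begin{proof}
Let $(p_1,p_2,p_3)=(1,3,13)$ and $v_i=(p_i,-1)$, and define
\[
L(w)=\sum_{i=1}^3|\ip{v_i}{w}|,\qquad
E=\begin{pmatrix}15&-5/2\\-5/2&0\end{pmatrix},\qquad
\Gamma(w,y)=\ip{Ew}{w^\perp}-|w_1|\ip{y}{w^\perp}.
\]
We first show that $\Gamma(w,y)>0$ for all $w\ne0$ and $y\in\partial L(w)$. By symmetry and homogeneity, it suffices to consider $w=(0,1)$, where $\Gamma=5/2$, and $w=(1,u)$. In the second case $y=\sum_is_iv_i$ with $|s_i|\le1$, and $s_i=1$ when $u<p_i$. Hence
\[
\Gamma(w,y)=\tfrac52u^2-15u-\tfrac52+\sum_is_i(1+p_iu)\ \ge\ \tfrac52u^2+2u+\tfrac12-2\sum_{i:\,p_i\le u}(1+p_iu).
\]
For $u<1$, the right side is a quadratic with negative discriminant. On $[1,3)$, $[3,13)$ and $[13,\infty)$ it equals, respectively,
\[
\tfrac52u^2-\tfrac32,\qquad \tfrac52u^2-6u-\tfrac72,\qquad \tfrac52u^2-32u-\tfrac{11}2 .
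\]
Each of these equals $1$ at the left end of its interval and increases from there.

The graph of $\partial L$ over the unit circle is compact. So there is $\delta\in(0,1/2]$ such that
\begin{equation}\label{eq:Gamma}
\Gamma(w,\theta y)>0\quad\mbox{whenever}\quad\|w\|_2=1,\quad|\theta-1|\le2\delta,\quad{\rm dist}(y,\partial L(w))\le\delta .
\end{equation}
Fix an integer $M\ge400/\delta^2$ and put $C=3M+2$. Neither number depends on $\ell$. The matrix $\Sigma=\sum_iv_iv_i^T$ has trace $182$, so the positive definite square root
\[
W_\tau=\big((200I-\Sigma)/M+\tau E\big)^{1/2}
\]
exists for small $\tau\ge0$, and the eigenvalues of $W_0$ lie in $[\sqrt{18/M},\sqrt{200/M}]$. Let $D_\tau$ consist of $M$ copies of each $v_i/M$, followed by the two columns of $W_\tau$. Then
\[
D_\tau D_\tau^T=(200/M)I+\tau E .
\]
We claim that $(D_\tau,\tau e_1)$ is an $\ell$-block for all sufficiently small $\tau>0$.

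For a unit vector $w$ we have $\|W_0w\|_\infty\ge3/\sqrt M$, and thus $\|W_\tau w\|_\infty\ge2/\sqrt M$ for small $\tau$. The other columns have norm less than $14/M<2/\sqrt M$. This gives (iii), and it gives (ii) once $\tau\le\delta/(\ell\sqrt M)$.

Suppose that (i) fails along a sequence $\tau\to0$, at unit vectors $w$ and thresholds $\lambda=\theta\tau|w_1|$. Write $S_\lambda(D_\tau^Tw)=D_\tau^Tw-\lambda g$, where $\|g\|_\infty\le1$ and $g_i=\sgn(D_\tau^Tw)_i$ whenever $|(D_\tau^Tw)_i|>\lambda$. Then
\[
0=\ip{\Phi_{D_\tau}(w,\lambda)}{w^\perp}=\tau\,\Gamma(w,\theta D_\tau g).
\]
Pass to a subsequence along which $w$, $\theta$ and $g$ converge, and keep the same names for the limits. We obtain $\Gamma(w,\theta D_0g)=0$. Since the thresholds tend to zero, $g_i=\sgn(D_0^Tw)_i$ whenever $(D_0^Tw)_i\ne0$. The first $3M$ columns therefore contribute an element of $\partial L(w)$ to $D_0g$. The last two contribute a vector of norm at most $20/\sqrt M\le\delta$. This contradicts (\ref{eq:Gamma}).
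\end{proof}

If the number of columns may depend on $\ell$, the signs of $\eta$ alone are enough.

\begin{proposition}\label{prop:anyblock}
Every continuous rule has an $\ell$-block for every $\ell$.
\end{proposition}
\begin{proof}
Take $c=e_1$. For a column $v=(p,q)$, let $\gamma_v(w)=\eta(\ip{v}{w},|w_1|)\ip{v}{w^\perp}$, an even continuous function on the unit circle. In the direction $(1,u)$ it has the sign of $\eta(p+qu,1)(q-pu)$, and in the direction $(0,1)$ it has the sign of $-pq$. This gives three facts:
\begin{itemize}
\item $\gamma_{(2,1)}>0$ for $-1/3\le u\le0$;
\item $\gamma_{(1,4)}=0$ for $-1/3\le u\le0$, and $\gamma_{(1,4)}>0$ for $0<u\le3$;
\item $\psi=\gamma_{(1/2,-1/2)}+\gamma_{(9/10,-3/10)}$ vanishes for $-1/3\le u\le3$ and is positive in all other directions.
\end{itemize}
By compactness, $\gamma_{(2,1)}+M_1\gamma_{(1,4)}$ is positive for $-1/3\le u\le3$ when the integer $M_1$ is large. Adding $M_2\psi$ for a large integer $M_2$ makes it positive on the whole circle.

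Let $D'$ contain the four columns with these multiplicities. By continuity, there is $\delta\in(0,1/2]$ such that $\ip{\Phi_{D'}(w,\theta|w_1|)}{w^\perp}$ has a positive minimum over $\|w\|_2=1$ and $|\theta-1|\le2\delta$. Fix $R>\max\{5,2\ell/\delta\}$, and let $D$ consist of $Re_1$, $Re_2$ and $M_3$ copies of $D'$. The columns of $D'$ have $l_1$ norm at most $5$, so $f_1^D(w)=R\|w\|_\infty$, and (ii) and (iii) hold. For large $M_3$, the copies of $D'$ outweigh the two added columns in $\ip{\Phi_D}{w^\perp}$, which gives (i).
\end{proof}

\section{Sparsity Levels That Cannot Be Reached}\label{s:miss}
\subsection{Even Rank}
We can now show that Theorem~\ref{thm:odd} is nearly best possible when $m$ is even.

\begin{theorem}\label{thm:even}
There is an absolute constant $C$ with the following property. For every even $m$ and every $n\ge(C+1)m+C$, there is a nonempty open set of matrices $B\in\reals^{m\times n}$ of rank $m$ such that, for $A=B^TB$ and all $m+C\le k\le n-Cm$:
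\begin{itemize}
\item[(a)] No $l_1$-stationary point has exactly $k$ nonzeros.
\item[(b)] The EM iteration with target $k$ is well defined from every $x^0$ with $Ax^0\ne0$. Moreover, $\|x^{j+1}\pm x^j\|_2\ge\gamma$ for both signs and all $j\ge1$, where $\gamma>0$ depends only on $B$ and $k$.
\end{itemize}
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:stack} and~\ref{prop:softblock}, some matrix skips all these levels. Lemma~\ref{lem:skip} shows that such matrices form an open set and proves (a).

For (b), let $z$ be a unit vector. Let $X(z)$ be the normalization of $S_{f_{k+1}(z)}(B^Tz)$, and let $Z(z)$ be the normalization of $BX(z)$. Since $B$ skips $k$, both maps are well defined and continuous, and $Z(z)\ne\pm z$. With $z^j=Bx^j/\|Bx^j\|_2$, the iteration reads $x^{j+1}=X(z^j)$, $z^{j+1}=Z(z^j)$. An equality $X(Z(z))=\pm X(z)$ would give $Z(Z(z))=\pm Z(z)$, which is impossible. Take $\gamma$ to be the minimum of $\|X(Z(z))\pm X(z)\|_2$ over the sphere and both signs.
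\end{proof}

In particular, an EM run that stops when consecutive iterates are close will never stop if its tolerance is small enough.

\subsection{Arbitrary Rank}
Arbitrarily close to a rank-two example there are matrices of rank three and of rank $n$ for which Theorem~\ref{thm:odd} restores every level. The next result shows that the restored points have negligible variance and are never local maximizers.

\begin{theorem}\label{thm:all}
Let $n\ge22$. There is a rank-two matrix $A_1\in\symm^n_+$ such that, for every sufficiently small $\epsilon>0$, some neighborhood $U$ of $A_1$ in $\symm^n_+$ has the following properties. For all $A\in U$ and all $10<k<n-10$:
\begin{itemize}
\item[(a)] Every $l_1$-stationary point with $k$ nonzeros satisfies $x^TAx<\epsilon$.
\item[(b)] No local maximizer of (\ref{eq:con}), (\ref{eq:pen}) or (\ref{eq:root}), for any parameter, has $k$ nonzeros.
\item[(c)] The set $\Omega_A=\{x:\|x\|_2=1,\ x^TAx\ge\epsilon\}$ is invariant under (\ref{eq:iter}) for all thresholds $0\le\lambda^j<\|Ax^j\|_\infty$. From every start in $\Omega_A$, the EM iteration with target $k$ is well defined and $\|x^{j+1}\pm x^j\|_2$ is bounded away from zero.
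\item[(d)] Every $l_1$-stationary point with at most $k$ nonzeros satisfies $x^TAx\le\frac{33}{k}\OPT_k(A)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $A_0=B_0^TB_0$, with $B_0$ from Proposition~\ref{prop:example}. The ten largest diagonal entries of $A_0$ sum to $3292$, and $k$ copies of $(10,0)$ give $\OPT_k(A_0)\ge100k$. So the inequalities
\begin{equation}\label{eq:loss}
\max\{1,\OPT_{10}(A)\}<\tfrac{33}{k}\OPT_k(A),\qquad10<k<n-10,
\end{equation}
hold at $A_0$ and nearby. By Lemma~\ref{lem:skip}, we can perturb $B_0$ to a matrix $B_1$ with pairwise independent columns that skips the same levels and for which $A_1=B_1^TB_1$ satisfies (\ref{eq:loss}).

Take $\epsilon<1$ so small that $\|B_1^Tz\|_\infty^2>\epsilon$ for all unit vectors $z$, and all $2\times2$ principal submatrices of $A_1$ have eigenvalues above $4\epsilon$. Choose a bounded $U$ on which this eigenvalue bound and (\ref{eq:loss}) persist.

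Let $x\in\Omega_A$, and let $\lambda$ lie between the $(k+1)$-th and $k$-th largest entries of $|Ax|$. For $A=A_1$, substituting $z=B_1x\neq0$ shows that the two quantities
\begin{equation}\label{eq:two}
{\rm dist}(S_\lambda(Ax),\reals x)\qquad\mbox{and}\qquad\|Ax\|_\infty^2-\epsilon\,x^TAx
\end{equation}
are positive. Both are continuous, and the admissible triples $(A,x,\lambda)$ form a compact set when $A$ ranges over a compact set. After shrinking $U$, both quantities are therefore bounded below by a positive constant for all $A\in U$. Together with (\ref{eq:fix}), the first bound gives (a). Part (d) follows from (a), applied to each level from $11$ to $k$, and from (\ref{eq:loss}).

For (c), let $x\in\Omega_A$ and $0\le\lambda<\|Ax\|_\infty$. Put $y=S_\lambda(Ax)$ and $x^+=y/\|y\|_2$. Then
\[
\ip{Ax}{x^+}=\|y\|_2+\lambda\|y\|_1/\|y\|_2\ge\|y\|_\infty+\lambda=\|Ax\|_\infty .
\]
The Cauchy--Schwarz inequality for $A$ and the second bound in (\ref{eq:two}) give $(x^+)^TAx^+\ge\|Ax\|_\infty^2/x^TAx>\epsilon$. This proves invariance. The statement on EM then follows from the first bound, since $\|y\|_2\le\|A\|$.

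For (b), suppose that $y$ is a local maximizer with $k$ nonzeros, and let $x=y/\|y\|_2$. Either $Ax=0$ or $x$ is $l_1$-stationary. In both cases (\ref{eq:kkt}) holds and $x^TAx<\epsilon$. Choose a unit vector $v$ that is supported on two indices of the support of $x$ and is orthogonal to $g-\ip{g}{x}x$. Let $h=v-\ip{v}{x}x$. Then $h$ vanishes outside the support of $x$, $\|h\|_2\le1$, and $\ip{h}{x}=\ip{h}{g}=0$. It follows that $h^TAx=0$, and that $\|x+\tau h\|_1=\|x\|_1$ for small $\tau$. Also,
\[
\sqrt{h^TAh}\ \ge\ \sqrt{v^TAv}-\sqrt{x^TAx}\ >\ \sqrt\epsilon .
\]
For small $\tau\ne0$, the point $y_\tau=\|y\|_2(x+\tau h)/\sqrt{1+\tau^2\|h\|_2^2}$ thus satisfies $\|y_\tau\|_2=\|y\|_2$, $\|y_\tau\|_1\le\|y\|_1$, and
\[
y_\tau^TAy_\tau=\|y\|_2^2\,\frac{x^TAx+\tau^2h^TAh}{1+\tau^2\|h\|_2^2}>y^TAy .
\]
This contradicts local maximality in each of the three models.
\end{proof}

The set $U$ contains matrices of every rank from $2$ to $n$, including an open set of positive definite matrices. The order $1/k$ in (d) cannot be lowered. Indeed, for any nonzero $A\in\symm_+^n$ with largest diagonal entry $A_{ii}$, the vector $e_i$ is $l_1$-stationary (take $\mu=0$ and $\lambda=A_{ii}$), and $\OPT_k(A)\le kA_{ii}$. For local maximizers, (b) and (\ref{eq:loss}) show that the bound in (d) also survives the postprocessing of \cite[\S6]{LT}, which recomputes the leading eigenvector on the selected support.

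\subsection{Other Thresholding Rules}
Replacing soft thresholding by a less biased continuous rule does not remove the dependence on parity.

\begin{theorem}\label{thm:rules}
Let $\eta$ be a continuous rule.
\begin{itemize}
\item[(a)] If $m$ is odd and $\eta$ is semialgebraic, then for almost every $B\in\reals^{m\times n}$ the matrix $B^TB$ has $\eta$-fixed points of every cardinality from $m$ to $n$.
\item[(b)] If $m$ is even, there is $R=R(m,\eta)$ such that, for every $n\ge2R+2$ and all $B$ in a nonempty open subset of $\reals^{m\times n}$, every $\eta$-fixed point of $B^TB$ has at most $R$ or at least $n-R$ nonzeros.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Proposition~\ref{prop:hairy}. For (b), take an $(m/2)$-block with $r$ columns from Proposition~\ref{prop:anyblock} and put $R=rm/2\ge r+m-2$. Apply Proposition~\ref{prop:stack} and Lemma~\ref{lem:skip}.
\end{proof}

\section{Concluding Remarks}\label{s:concl}
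Our results strengthen the case made in \cite{LT} for working with (\ref{eq:l0}) itself. Let $T_k$ keep the $k$ entries of largest magnitude. For nonzero $A\in\symm^n_+$, convexity shows that every solution of (\ref{eq:l0}) is, up to the breaking of ties, a fixed point of the ConGradU map $x\mapsto T_k(Ax)/\|T_k(Ax)\|_2$. That scheme therefore always has a fixed point at its target level, whereas the $l_1$ schemes may have none for any parameter. We close with two comments on scope.

\medskip
\noindent{\bf Truncation Repairs the Loss of Variance}\\
Theorem~\ref{thm:all}(d) concerns stationary points that already meet the sparsity budget. It does not say that (\ref{eq:con}) is a weak relaxation. Let $x$ solve (\ref{eq:con}) globally with $t=\sqrt k$. Put $a=Ax$ and $x'=T_k(a)/\|T_k(a)\|_2$, and let $\lambda$ be the $k$-th largest entry of $|a|$. The norm comparison of \cite{AFS} takes the form
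\[
x^TAx\le\|S_\lambda(a)\|_2+\lambda\sqrt k\le\sqrt2\,\|T_k(a)\|_2=\sqrt2\,x^TAx' .
\]
By the Cauchy--Schwarz inequality, $x'$ explains at least $\OPT_k(A)/2$. One hard thresholding step from a global solution thus achieves what no choice of the parameter can guarantee.

\medskip
\noindent{\bf Remaining Questions}\\
We have not optimized the constant $C$, and the proof gives a large value. The smallest level that an open set of rank-$m$ data can miss, for even $m$, lies between $m+1$ and $m+C$. For $m=2$ it lies between $3$ and $11$. We do not know its exact value, nor whether the upper end $n-Cm$ in Theorem~\ref{thm:even} can be replaced by $n-O(1)$.

\small
\begin{thebibliography}{99}
\bibitem{AFS} A.~Argyriou, R.~Foygel, and N.~Srebro. Sparse prediction with the $k$-support norm. \emph{Advances in Neural Information Processing Systems} 25, 2012.
\bibitem{BE} U.~Bauer and H.~Edelsbrunner. The Morse theory of \v{C}ech and Delaunay complexes. \emph{Trans. Amer. Math. Soc.}, 369:3741--3762, 2017.
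\bibitem{CP} R.~Cory-Wright and J.~Pauphilet. msPCA: An R package for sparse PCA with multiple components. arXiv:2607.05229, 2026.
\bibitem{EHJT} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{Ann. Statist.}, 32:407--499, 2004.
\bibitem{IP} G.~Iakovidis and A.~Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.
\bibitem{JTU} I.~T. Jolliffe, N.~T. Trendafilov, and M.~Uddin. A modified principal component technique based on the LASSO. \emph{J. Comput. Graph. Statist.}, 12:531--547, 2003.
\bibitem{JNRS} M.~Journ\'ee, Y.~Nesterov, P.~Richt\'arik, and R.~Sepulchre. Generalized power method for sparse principal component analysis. \emph{J. Mach. Learn. Res.}, 11:517--553, 2010.
\bibitem{Kui} N.~H. Kuiper. Double normals of convex bodies. \emph{Israel J. Math.}, 2:71--80, 1964.
\bibitem{LX} L.~Li and Y.~Xia. The continuous relaxation of sparse PCA is NP-hard. arXiv:2607.09429, 2026.
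\bibitem{LT} R.~Luss and M.~Teboulle. Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint. \emph{SIAM Review}, 55:65--98, 2013. Section numbers refer to arXiv:1107.1163.
\bibitem{Mil} J.~Milnor. Analytic proofs of the ``hairy ball theorem'' and the Brouwer fixed point theorem. \emph{Amer. Math. Monthly}, 85:521--524, 1978.
\bibitem{SH} H.~Shen and J.~Z. Huang. Sparse principal component analysis via regularized low rank matrix approximation. \emph{J. Multivariate Anal.}, 99:1015--1034, 2008.
\bibitem{SB} C.~D. Sigg and J.~M. Buhmann. Expectation-maximization for sparse and non-negative PCA. \emph{Proc. 25th International Conference on Machine Learning}, 960--967, 2008.
\bibitem{WTH} D.~M. Witten, R.~Tibshirani, and T.~Hastie. A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. \emph{Biostatistics}, 10:515--534, 2009.
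\bibitem{ZH} H.~Zou and T.~Hastie. Regularization and variable selection via the elastic net. \emph{J. Roy. Statist. Soc. Ser. B}, 67:301--320, 2005.
\end{thebibliography}
\end{document}
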